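# Commissions and Subscriptions in Networked Markets without Regularity

Claude

*Autonomous unpublished manuscript*

A platform charges type-specific commissions and subscriptions to buyers and sellers who trade at competitive prices over a bipartite compatibility network. Birge, Candogan, Chen, and Saban showed that a convex program yields the optimal fees when every type has a strictly concave revenue curve. We remove this regularity assumption. We require only that value distributions be continuous, strictly increasing on an interval, and of finite mean, and we allow pair-specific mismatch costs.

Subscriptions alone remain optimal, as do commissions alone when there are no mismatch costs. Optimal fees earn at least half the value of the ironed convex program, even when both sides are irregular, and we find the best constant for each distribution. We also prove a dichotomy. If all distributions satisfy a weaker form of regularity, the ironed program is exact. Any one distribution that violates it makes the optimal revenue NP-hard to approximate within some constant factor. Finally, for piecewise linear distributions, randomized polynomial-time algorithms earn in expectation a fraction $1-1/e-\varepsilon$ of the optimal revenue when one side has concave revenue curves, and a fraction $1/2+\delta$ in general, for a very small absolute constant $\delta>0$.

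*Key words:* pricing; two-sided markets; buyer-seller networks; ironing; approximation algorithms

## 1. Introduction

Marketplaces for lodging, labor, and goods usually let their users set prices and earn revenue through fees. A fee can depend on observable attributes, such as a listing's neighborhood, but users who share these attributes may have very different values. The guests looking for a downtown apartment include both business and leisure travelers. The hosts include both professionals and occasional renters. Such mixtures often produce revenue curves that are not concave.

Birge et al. (2021) study fee design when only some buyer and seller types are compatible. Their main result (Theorem 1) shows that a convex flow problem gives the optimal revenue and that either commissions or subscriptions attain it. It assumes differentiable distributions and strictly concave revenue curves on both sides. Our objective is to determine what can be achieved without these assumptions. Throughout, distributions are continuous, strictly increasing on an interval, and of finite mean. We make four contributions.

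First, the reduction to a flow problem is exact for all such distributions, also in the presence of pair-specific mismatch costs (Theorem 1). The subscriptions that support an optimal flow are characterized by a linear program. This is the most elementary of our results, and the others build on it.

Second, the flow problem may now be nonconvex, so we compare it with the convex program obtained by ironing. We attach an index $\rho_v\in[1/2,1]$ to each type. In every network, optimal fees earn at least $\min_v\rho_v$ times the ironed value, and markets with a single edge show that no index can be raised (Theorem 2). In particular, losses from irregular buyers and irregular sellers do not compound.

Third, we locate the boundary of the convex approach (Theorem 3). The index equals one exactly when a seller type needs no ironing, or a buyer type needs it only where ironed marginal revenue is nonpositive. For every other distribution, the optimal revenue is NP-hard to approximate within some constant factor. This holds even if all types on one side share that distribution and the other side is uniform.

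Fourth, the ironed program does not mark the limit of efficient computation (Theorem 4). For piecewise linear distributions, randomized algorithms based on stronger linear programs earn in expectation a fraction $1-1/e-\varepsilon$ of the optimum if one side has concave revenue curves, and $1/2+\delta$ in general. The last result is qualitative: our proof gives $\delta=10^{-13}$ and a running time of very large degree.

All proofs are in the appendix.

### 1.1. Literature Review

The closest work is Birge et al. (2021). The model, the upper bound on revenue in terms of marginal traders, and the use of dual variables to construct fees are theirs. Formulating a platform's problem over quantities also appears in Weyl (2010). Our characterization of optimal subscriptions uses the duality of the assignment game (Shapley and Shubik 1971).

Ironing goes back to Myerson (1981). Bulow and Roberts (1989) and Loertscher and Muir (2022) relate ironed revenue to rationing. For a monopolist with capacity $c$ facing a unit mass of buyers, Schlom (2025) proves a tight ratio of $2-c$ between the optimal mechanism and a posted price. The constant $1/2$ is therefore known for a single market, and Theorem 2(iii) is a calculation of the same kind. What Theorem 2 adds is that a network with irregular types on both sides is no worse than a single edge. Its extreme-point argument follows the approach of Lenstra et al. (1990) and Udell and Boyd (2016).

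In ride-sharing models, Chen et al. (2017) restore convexity by randomizing prices, and Zhao et al. (2022) show that a dispatching problem is NP-hard in general but tractable under regularity. Banerjee et al. (2017) and D'Amico-Wong et al. (2024) study platforms that control the edges of the network, and the latter prove hardness of approximation. In our setting the network is fixed, and hardness holds separately for each distribution that violates our condition.

The $1-1/e$ guarantee adapts the rounding of Fleischer et al. (2011). To pass $1/2$, we analyze the instances on which a simple rounding is nearly tight and treat them separately. This general strategy appears in Feige and Vondrák (2006) and Kalaitzis (2016).

## 2. Model and Preliminary Results

Buyer types $\mathcal B$ and seller types $\mathcal S$ form a finite bipartite graph with edge set $E$ and no isolated nodes. Type $v$ is a mass $n_v>0$ of infinitesimal agents, each trading at most one unit, whose values have distribution function $F_v$.

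**Assumption 1.** Each $F_v$ is continuous and has finite mean. Its support is an interval in $[0,\infty)$, possibly unbounded, on which $F_v$ is strictly increasing.

A type-$j$ buyer who trades with a type-$i$ seller bears a mismatch cost $c_{ij}\ge0$. The basic model of Birge et al. (2021) has $c=0$. Additional value for particular seller types can be absorbed into $c$ by shifting buyers' values.

The platform chooses subscriptions $\mu_v\ge0$ and commission rates $\gamma_v\ge 0$, with $\gamma_i\le1$ for sellers. For $x\in\mathbb R_+^E$, let $q_v(x)$ be the sum of $x_e$ over the edges at $v$. We call $x$ a *flow* if $q_v(x)\le n_v$ for all $v$, and call $v$ *active* if $q_v(x)>0$.

**Definition 1.** Prices $p\in\mathbb R^{\mathcal S}$ and a flow $x$ form an *equilibrium* under $(\gamma,\mu)$ if
$$q_i(x)=n_iF_i\big((1-\gamma_i)p_i-\mu_i\big),\qquad q_j(x)=n_j\big(1-F_j(T_j)\big)\tag{1}$$
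for all $i\in\mathcal S$ and $j\in\mathcal B$, where $T_j=\min_{i:ij\in E}\{(1+\gamma_j)p_i+\mu_j+c_{ij}\}$, and if $x_{ij}>0$ only when $i$ attains this minimum.

The platform earns $\sum_{ij}x_{ij}[(\gamma_i+\gamma_j)p_i+\mu_i+\mu_j]$. Let $V_{opt}$ be the supremum of this revenue over all fees and their equilibria. As in Birge et al. (2021), the revenue of a subscription vector does not depend on equilibrium selection.

**Proposition 1.** *If $\gamma=0$, all equilibria under $\mu$ have the same quantities and revenue.*

We treat the two sides together through signed marginal values. For $0<q\le n_v$, let
$$P_j(q)=F_j^{-1}(1-q/n_j)\quad(j\in\mathcal B),\qquad P_i(q)=-F_i^{-1}(q/n_i)\quad(i\in\mathcal S),\tag{2}$$
where inverses take values in the support. Each $P_v$ is continuous and strictly decreasing. The *revenue curve* is $R_v(q)=qP_v(q)$, with $R_v(0)=0$. It is continuous at zero because the mean is finite. For a seller type with unbounded support, $R_v(n_v)=-\infty$.

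## 3. Revenue Maximization without Regularity

We first reduce the platform's problem to a flow problem (Section 3.1) and then measure the error of its convex relaxation (Section 3.2).

### 3.1. Characterizing the Optimal Fees

Consider
$$\max_{x\text{ a flow}}\ \Phi(x),\qquad \Phi(x)=\sum_vR_v(q_v(x))-\sum_ec_ex_e.\tag{3}$$
For an edge between active types, define the *margin* $\Delta_{ij}(x)=P_i(q_i(x))+P_j(q_j(x))-c_{ij}$. Then $\Phi(x)=\sum_ex_e\Delta_e(x)$.

**Theorem 1.** *Under Assumption 1:*

*(i) Problem (3) has a maximizer, and its value is $V_{opt}$.*

*(ii) Every maximizer $x$ is an equilibrium flow, with revenue $V_{opt}$, under subscriptions alone. Restricted to the active types, the subscription vectors with this property are exactly the optimal solutions of*
$$\min_{\lambda\ge0}\ \sum_{v\text{ active}}q_v(x)\lambda_v\quad\text{s.t.}\quad\lambda_i+\lambda_j\ge\Delta_{ij}(x)\ \text{ for all edges between active types.}\tag{4}$$

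*(iii) If $c=0$, commissions alone also support $x$ with revenue $V_{opt}$.*

The proof uses monotonicity in place of concavity. Reducing a type's quantity can only improve its marginal value. An optimal flow must therefore remain optimal when margins are frozen and current quantities are treated as capacities. Problem (4) is the dual of that linear problem.

### 3.2. Impact of Ironing

Let $\bar R_v$ be the least concave upper semicontinuous majorant of $R_v$. The set where $\bar R_v>R_v$ is a union of disjoint open *ironing intervals* $(a,b)$. On each, $\bar R_v$ is the chord joining the finite values $R_v(a)$ and $R_v(b)$. We have $a>0$, since $R_v(q)/q$ is strictly decreasing. The ironed program is the convex problem
$$\bar V=\max_{x\text{ a flow}}\ \sum_v\bar R_v(q_v(x))-\sum_ec_ex_e.\tag{5}$$

Call $m\in\mathbb R$ *admissible* for $v$ if $v$ is a seller type or $m\ge0$. Let $\rho_v$ be the largest $\rho\in[0,1]$ such that
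$$M_v(q,m):=\max_{0\le q'\le q}\{R_v(q')-mq'\}\ \ge\ \rho\,\big(\bar R_v(q)-mq\big)\tag{6}$$
for all $q\in[0,n_v]$ and all admissible $m$. Thus $\rho_v$ measures the error of ironing when $v$ faces one partner with capacity $q$ and signed unit cost $m$. It depends only on $F_v$ and on the side of $v$. Write $\rho=\min_v\rho_v$.

**Theorem 2.** *Under Assumption 1:*

*(i) In every market, $\rho\bar V\le V_{opt}\le\bar V$.*

*(ii) For each type $v$, the index $\rho_v$ is the infimum of $V_{opt}/\bar V$ over single-edge markets with $c=0$ and $\bar V>0$ that join $v$ to a uniformly distributed type.*

*(iii) $\rho_v\ge\inf\frac12\big(1+\sqrt{a/b}\big)$, where the infimum is over the ironing intervals of $v$ and equals $1$ if there are none. Hence $V_{opt}\ge\bar V/2$.*

The constant $1/2$ cannot be raised.

**Example 1.** For $k>1$, take a buyer type of mass $k^2+1$ with $P(q)=2-q$ on $[0,1]$ and $P(q)=1/q$ on $[1,k]$. Let $P$ then fall linearly to $1/(k+1)$ at $k^2$, and linearly to zero at $k^2+1$. Then $M(k,0)=1$. The chord from $1$ to $k^2$ gives $\bar R(k)\ge\frac{k}{k+1}+\frac{k^2}{(k+1)^2}$, which tends to $2$ as $k$ grows. □

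## 4. Complexity of Finding the Fees

### 4.1. The Boundary of Tractability

**Definition 2.** A seller type is *effectively regular* if it has no ironing interval. A buyer type is *effectively regular* if it has no ironing interval on which $\bar R_v$ has positive slope.

**Theorem 3.** *Under Assumption 1:*

*(i) $\rho_v=1$ if and only if $v$ is effectively regular. If all types are effectively regular, then $V_{opt}=\bar V$.*

*(ii) Fix a side and a distribution $F$ that is not effectively regular on that side. There is $\delta_F>0$ such that approximating $V_{opt}$ within a factor $1-\delta_F$ is NP-hard. This holds even if $c=0$, degrees are bounded, every type on that side has unit mass and distribution $F$, and all other types share one uniform distribution.*

With strictly concave revenue curves, (3) and (5) coincide and the optimal quantities are unique. Theorem 1 then recovers the tightness and implementation conclusions of Birge et al. (2021). Theorem 3 shows exactly how far their assumption can be relaxed, distribution by distribution.

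### 4.2. Approximately Optimal Subscriptions

Here all data are rational, and each $F_v$ is piecewise linear and given by finitely many breakpoints.

**Theorem 4.** *For such markets and every fixed $\varepsilon>0$, polynomial-time algorithms compute subscriptions with the following guarantees.*

*(i) A deterministic algorithm earns at least $(1-\varepsilon)\rho V_{opt}$.*

*(ii) If all revenue curves on one side are concave, a randomized algorithm earns at least $(1-1/e-\varepsilon)V_{opt}$ in expectation.*

*(iii) With no concavity assumption, a randomized algorithm earns at least $(1/2+\delta)V_{opt}$ in expectation, where $\delta=10^{-13}$.*

Randomness is used only to select the fees. Traders face an ordinary subscription vector.

The idea behind part (iii) is as follows. If simple roundings earn only about half of the optimum, that half can be earned with flows that leave their partners almost idle. We can then change the fees on a small random collection of stars in the network without disturbing the remaining flows. On average, trades inside the stars replace the revenue lost by the change. Trades between star members and nearly idle types outside the stars provide the gain.

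## 5. Conclusion

Regularity is not needed for subscriptions to be optimal, but it governs the difficulty of finding them. Under Assumption 1, the ironed program is exact for effectively regular distributions and is always within a factor of two. Every other distribution leads to hardness of approximation. We have not determined the best polynomial-time approximation ratio. A practical algorithm with a guarantee well above $1/2$ when both sides are irregular would be of interest.

## References

Banerjee S, Gollapudi S, Kollias K, Munagala K (2017) Segmenting two-sided markets. *Proc. WWW*.

Birge J, Candogan O, Chen H, Saban D (2021) Optimal commissions and subscriptions in networked markets. *Manufacturing Service Oper. Management* 23(3).

Bulow J, Roberts J (1989) The simple economics of optimal auctions. *J. Political Econom.* 97(5).

Chen M, Shen W, Tang P, Zuo S (2017) Optimal vehicle dispatching schemes via dynamic pricing. arXiv:1707.01625.

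D'Amico-Wong L, Gonczarowski YA, Ma GQ, Parkes DC (2024) Disrupting bipartite trading networks: Matching for revenue maximization. arXiv:2406.07385.

Feige U, Vondrák J (2006) Approximation algorithms for allocation problems: Improving the factor of $1-1/e$. *Proc. FOCS*.

Fleischer L, Goemans MX, Mirrokni VS, Sviridenko M (2011) Tight approximation algorithms for maximum separable assignment problems. *Math. Oper. Res.* 36(3).

Kalaitzis C (2016) An improved approximation guarantee for the maximum budgeted allocation problem. *Proc. SODA*.

Lenstra JK, Shmoys DB, Tardos É (1990) Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming* 46.

Loertscher S, Muir EV (2022) Monopoly pricing, optimal randomization, and resale. *J. Political Econom.* 130(3).

Myerson RB (1981) Optimal auction design. *Math. Oper. Res.* 6(1).

Petrank E (1994) The hardness of approximation: Gap location. *Comput. Complexity* 4(2).

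Schlom C (2025) The cost of simple pricing. Working paper.

Shapley LS, Shubik M (1971) The assignment game I: The core. *Internat. J. Game Theory* 1.

Udell M, Boyd S (2016) Bounding duality gap for separable problems with linear constraints. *Comput. Optim. Appl.* 64.

Weyl EG (2010) A price theory of multi-sided platforms. *Amer. Econom. Rev.* 100(4).

Zhao Z, Chen X, Zhang X, Zhou Y (2022) Dynamic car dispatching and pricing: Revenue and fairness for ridesharing platforms. arXiv:2207.06318.

# Appendix

## A. Auxiliary Results

**Proof of Proposition 1.** For an equilibrium $(p,x)$, let $\theta_j=\min_i(p_i+c_{ij})$ and $d_{ij}=p_i+c_{ij}-\theta_j$. Then $d\ge0$, and $d$ vanishes on the support of $x$. For two equilibria, it follows that
$$0\ge\sum_e(d_e-d'_e)(x_e-x'_e)=\sum_i(p_i-p'_i)(q_i-q'_i)+\sum_j(\theta'_j-\theta_j)(q_j-q'_j).$$
By (1), $q_i$ is a nondecreasing function of $p_i$ and $q_j$ is a nonincreasing function of $\theta_j$. Every term on the right is therefore nonnegative, and hence zero. So $q=q'$, and both revenues equal $\sum_v\mu_vq_v$. Q.E.D.

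The first lemma converts flows into fees.

**Lemma 1.** *Let $x$ be a flow with $\Phi(x)>-\infty$ and quantities $q$. Let $\lambda$ solve (4), and let $x'$, with quantities $q'$, solve its dual*
$$\max_{x'\ge0}\ \sum_e\Delta_e(x)x'_e\quad\text{s.t.}\quad q_v(x')\le q_v\ \text{ for all }v.\tag{7}$$
*Then $\Phi(x')\ge\sum_e\Delta_e(x)x'_e\ge\Phi(x)$.*

*If every buyer type with unbounded support is active in $x'$, then $x'$ is an equilibrium flow with revenue $\Phi(x')$ under subscriptions alone. The prices are positive, $\mu_i\le p_i$ for sellers, and $\mu_v=\lambda_v+P_v(q'_v)-P_v(q_v)$ for types active in $x'$.*

**Proof.** The first inequality holds because each $P_v$ is decreasing. The second holds because $x$ is feasible in (7).

For sellers active in $x$, set $p_i=\lambda_i-P_i(q_i)>0$. Give the other sellers a positive price exceeding $P_j(q_j)$ for every buyer $j$ active in $x$. For types active in $x'$, define $\mu_v\ge0$ as in the statement. For the other types, let $\mu_i=p_i$ and let $\mu_j$ be the top of the support of $F_j$. These types do not trade.

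A seller active in $x'$ receives $p_i-\mu_i=-P_i(q'_i)\ge0$. For a buyer active in $x'$, feasibility of $\lambda$ gives $p_i+c_{ij}\ge P_j(q_j)-\lambda_j$ for all neighbors $i$. By complementary slackness, equality holds if $x'_{ij}>0$. So $T_j=P_j(q'_j)$ and Definition 1 is satisfied. The platform keeps $\Delta_e(x')$ per unit on edge $e$. Q.E.D.

The second lemma rounds ironed solutions.

**Lemma 2.** *Let $x$ be a flow with quantities $q$, and let $I$ be a set of active types, no two joined by an edge of positive flow. Suppose that*
$$A=\sum_{v\in I}\bar R_v(q_v)+\sum_{v\notin I}R_v(q_v)-\sum_ec_ex_e$$
*is finite. Then some flow $x'\le x$ has $\Phi(x')\ge\rho A$.*

**Proof.** For $v\in I$, put $m_v=q_v^{-1}\sum_{u:x_{uv}>0}x_{uv}(c_{uv}-P_u(q_u))$. This is admissible, since $P_u\le0$ for sellers. Let $E_0$ be the set of edges of positive flow with no endpoint in $I$. Then
$$A=\sum_{e\in E_0}x_e\Delta_e(x)+\sum_{v\in I}\big(\bar R_v(q_v)-m_vq_v\big).$$
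Delete the edges of $E_0$ with negative margin. For $v\in I$, let $q'_v$ attain $M_v(q_v,m_v)$ and multiply the flows at $v$ by $q'_v/q_v$. These operations involve disjoint sets of edges. Quantities outside $I$ only fall, so their marginal values only improve. Thus
$$\Phi(x')\ge\sum_{e\in E_0}x_e\Delta_e(x)^++\sum_{v\in I}M_v(q_v,m_v)\ge\rho A,$$
by (6) and $M_v\ge0$. Q.E.D.

## B. Proofs of Results in Section 3

**Proof of Theorem 1.** *Step 1: Upper bound.* In an equilibrium, (1) gives $T_j\le P_j(q_j)$ for active buyers and $(1-\gamma_i)p_i-\mu_i\ge-P_i(q_i)$ for active sellers. The platform keeps $T_j-c_{ij}-[(1-\gamma_i)p_i-\mu_i]\le\Delta_{ij}(x)$ per unit traded on $ij$. Its revenue is therefore at most $\Phi(x)$.

*Step 2: Implementation.* A maximizer $x$ of (3) exists by upper semicontinuity and compactness. Suppose a buyer type $j$ with unbounded support is inactive, and pick a neighbor $i$. If $i$ is inactive, adding flow $\eta$ on $ij$ gains $\eta(P_j(\eta)+P_i(\eta)-c_{ij})$. Otherwise, moving flow $\eta$ from a used edge $ij'$ to $ij$ gains at least $\eta(P_j(\eta)-c_{ij}-P_{j'}(q_{j'}))$. Both gains are positive for small $\eta$, a contradiction.

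Since $x$ maximizes $\Phi$, both inequalities in Lemma 1 are equalities, so $x$ itself solves (7). Apply the lemma with $x'=x$ and any solution $\lambda$ of (4). It yields subscriptions that equal $\lambda$ on the active types and earn $\Phi(x)$. This proves (i) and one direction of (ii).

*Step 3: Converse.* Suppose subscriptions $\mu$ support $x$ and earn $\Phi(x)$. Then the inequalities of Step 1 are equalities. For adjacent active types,
$$P_j(q_j)=T_j\le p_i+\mu_j+c_{ij}=\mu_i-P_i(q_i)+\mu_j+c_{ij}.$$
So $\mu$ is feasible in (4). Its objective value is $\Phi(x)$, the value of (7), so it is optimal.

*Step 4: Commissions.* If $c=0$, replace the subscriptions of Step 2 by $\gamma_i=\mu_i/p_i\in[0,1]$ and $\gamma_j=\mu_j/\min_{i:ij\in E}p_i$. Each buyer's cheapest sellers, each $T_j$, and each seller's receipts are unchanged. Q.E.D.

**Proof of Theorem 2.** *Part (i).* Theorem 1 gives $V_{opt}\le\bar V$. Let $x$ be an extreme point of the compact convex set of maximizers of (5), and let $I$ be the set of types whose quantities lie in ironing intervals. Suppose an edge $e$ with $x_e>0$ joins two types in $I$. Small changes of $x_e$ in either direction are feasible and change the objective affinely. Both perturbed flows are then optimal, contradicting extremality. Lemma 2 therefore applies with $A=\bar V$.

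*Part (ii).* A uniform type has a concave revenue curve and index one, so every such ratio is at least $\rho_v$. Conversely, take $q$ and an admissible $m$ with $\bar R_v(q)>mq$. If $v$ is a seller type, this forces $m<0$. For small $\eta>0$, join $v$ to a uniform type $u$ of mass $q$ whose signed value $P_u$ ranges over $[-m-\eta,-m]$. Then $V_{opt}\le M_v(q,m)$ and $\bar V\ge\bar R_v(q)-(m+\eta)q$. Let $\eta\to0$ and take the infimum over $(q,m)$, noting that $V_{opt}/\bar V\le1$.

*Part (iii).* Outside the ironing intervals, (6) holds with $\rho=1$. Let $q=\lambda a+(1-\lambda)b$ lie in an ironing interval $(a,b)$, and write $M=M_v(q,m)$. Then $R_v(a)-ma\le M$ and $R_v(b)-mb\le b(P_v(q)-m)\le(b/q)M$. Hence
$$\bar R_v(q)-mq\le\Big(\lambda+(1-\lambda)\frac bq\Big)M=\Big(1+\frac{a+b-q-ab/q}{b-a}\Big)M\le\frac{2\sqrt b}{\sqrt a+\sqrt b}\,M,$$
where the last step uses $q+ab/q\ge2\sqrt{ab}$. Q.E.D.

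## C. Proofs of Results in Section 4

### C.1. Proof of Theorem 3

*Part (i).* Suppose $v$ is effectively regular, $m$ is admissible, and $q$ lies in an ironing interval $(a,b)$. The slope there is at most $0\le m$, so $\bar R_v(q)-mq\le R_v(a)-ma\le M_v(q,m)$. Hence $\rho_v=1$.

Otherwise, some ironing interval $(a,b)$ has slope $\sigma$ greater than an admissible $m$. Then $\bar R_v(q)-mq$ is strictly increasing on $[0,b]$. For $q\in(a,b)$, it strictly exceeds $R_v(q')-mq'$ for all $q'\le q$, including $q'=0$. The maximum in (6) is attained, so $\rho_v<1$.

*Part (ii).* We use the following result of Petrank (1994) on bounded three-dimensional matching. There are constants $D$ and $\varepsilon_0\in(0,1)$ such that, given a family of triples on $3k$ elements with each element in at most $D$ triples, it is NP-hard to distinguish between two cases:

- **Yes:** there are $k$ disjoint triples.
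- **No:** every family of disjoint triples has at most $(1-\varepsilon_0)k$ members.

We may assume that each element lies in a triple. The number of triples is $N\le Dk$.

*Construction.* Let $R$ be the revenue curve of $F$ at unit mass. Take $a,b,\sigma,m$ as in part (i), with $m=0$ for buyers and $m$ a negative rational for sellers. Put $\ell=b-a$.

Each triple $t$ becomes a type of unit mass with distribution $F$. It is adjacent to a private partner of mass $a$ and to one shared partner of mass $\ell/3$ for each of its three elements. All partners are uniform, with signed values ranging over $[-m-\eta,-m]$. Their total mass is $Q=Na+k\ell$. Setting $\Phi_0(x)=\sum_t(R(q_t)-mq_t)$, we have $\Phi_0-\eta Q\le\Phi\le\Phi_0$.

Let $L$ be the line that agrees with $\bar R$ on $[a,b]$. The function $L-R$ is nonnegative, vanishes at $a$ and $b$, and is positive between them. Let $z_t\le a$ and $y_t\le\ell$ be the flows of $t$ with its private and shared partners. With $V^*=NL(0)+(\sigma-m)Q$,
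$$V^*-\Phi_0(x)=(\sigma-m)\Big[\sum_t(a-z_t)+\Big(k\ell-\sum_ty_t\Big)\Big]+\sum_t(L-R)(q_t).\tag{8}$$
All terms are nonnegative. Also $0<V^*\le C_1k$, where $C_1$ does not depend on the instance.

*Yes case.* Set every $z_t=a$. Set $y_t=\ell$ on the disjoint triples and $y_t=0$ elsewhere. Then $\Phi_0=V^*$.

*No case.* A triple with $y_t>5\ell/6$ uses more than half the mass of each of its elements, so such triples are disjoint. Let $\zeta=\varepsilon_0/(3D)$, and let $K$ count the triples with $\zeta\ell<y_t\le5\ell/6$. Then
$$\sum_ty_t\le\big[(1-\varepsilon_0)k+\varepsilon_0k/3+K\big]\ell.$$
If $K\le\varepsilon_0k/3$, then $k\ell-\sum_ty_t\ge\varepsilon_0k\ell/3$. Otherwise, each of the $K$ triples has either $a-z_t\ge\zeta\ell/2$ or $q_t\in[a+\zeta\ell/2,\,a+5\ell/6]$. On that interval $L-R$ has a positive minimum. In either case, (8) is at least $C_2k$ for a constant $C_2>0$.

Choose a rational constant $\eta$ with $\eta Q\le C_2k/4$. Replace the masses $a$ and $\ell/3$ by slightly smaller rational constants. This preserves the No bound. By continuity of $R$, scaling down the Yes flow costs at most $C_2k/4$. Thus $V_{opt}\ge V^*-C_2k/2$ in the Yes case and $V_{opt}\le V^*-C_2k$ in the No case. Since $V^*\le C_1k$, this is a constant multiplicative gap. Q.E.D.

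### C.2. Proof of Theorem 4, Parts (i) and (ii)

*Discretization.* If no edge has $P_i(0^+)+P_j(0^+)>c_{ij}$, then $V_{opt}=0$ and there is nothing to prove. Otherwise, a single edge gives a positive lower bound on $V_{opt}$ of polynomial bit length.

Give each type $v$ a menu $O_v$ of *options*. It contains a null option of size zero and options of sizes $n_v(1+\varepsilon)^{-k}$ for $0\le k\le K$. An option $\alpha$ has size $f_\alpha$ and price $P_\alpha=P_v(f_\alpha)$; the price of the null option is irrelevant.

A *plan* consists of an option $\alpha(v)$ for each type and a flow with $q_v\le f_{\alpha(v)}$. Its value is $\sum_{uv}x_{uv}(P_{\alpha(u)}+P_{\alpha(v)}-c_{uv})$, which is at most $\Phi(x)$. Supports are bounded, so Lemma 1 converts any flow $x$ in polynomial time into subscriptions earning at least $\Phi(x)$.

Let OPT be the best value of a plan. In a maximizer of (3), margins are bounded by the largest buyer value. For polynomially large $K$, deleting the edges at types whose quantity is below their smallest positive option therefore loses at most $\varepsilon V_{opt}$. Round the other types' original quantities down to options and divide the flow by $1+\varepsilon$. This gives $\mathrm{OPT}\ge(1-2\varepsilon)V_{opt}$. After rescaling $\varepsilon$, it suffices to approximate OPT.

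*Part (i).* Consider the linear program
$$\Lambda=\max_{x,y\ge0}\ \sum_\alpha y_\alpha f_\alpha P_\alpha-\sum_ec_ex_e\quad\text{s.t.}\quad\sum_{\alpha\in O_v}y_\alpha=1,\quad\sum_{\alpha\in O_v}y_\alpha f_\alpha=q_v(x)\quad\text{for all }v.\tag{9}$$
Mixing each option of a plan with the null option shows that $\Lambda\ge\mathrm{OPT}$. At an optimal vertex, let $I$ be the set of types that use two or more options. No edge of positive flow joins two of them, since its flow could be perturbed in both directions. A type contributes $R_v(q_v)$ to (9) if $v\notin I$, and at most $\bar R_v(q_v)$ otherwise. Lemma 2 gives a flow with $\Phi\ge\rho\Lambda$. Computing it requires only maximizing univariate piecewise quadratic functions.

*Part (ii).* For each type $u$ on the concave side, let $\tilde R_u\le R_u$ interpolate $R_u$ linearly between option sizes. Index all the linear pieces by $k$, with lengths $\ell_k$ and slopes $\sigma_k$. For options $\alpha$ of types $v$ on the other side, and pieces $k$ of their neighbors, maximize $\sum z_{\alpha k}(P_\alpha+\sigma_k-c_e)$, where $e$ is the edge concerned. The variables $y,z\ge0$ satisfy
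$$\sum_{\alpha\in O_v}y_\alpha=1,\qquad\sum_kz_{\alpha k}\le f_\alpha y_\alpha,\qquad z_{\alpha k}\le\ell_ky_\alpha,\qquad\sum_\alpha z_{\alpha k}\le\ell_k.$$
The optimum is at least OPT. Indeed, given a plan, fill each type's pieces in order and split each edge's flow among them proportionally. Concavity gives $\tilde R_u(q)\ge qP_u(f)$ whenever $q$ is at most an option size $f>0$.

Each $v$ independently draws $\alpha$ with probability $y_\alpha$ and requests $z_{\alpha k}/y_\alpha$ from piece $k$. Each piece serves requests with positive objective coefficient, in decreasing order of coefficient, until it is full.

Fix a piece $k$ and a threshold $t>0$. Let $\ell_kX_v$ be the request of $v$ if its coefficient exceeds $t$, and zero otherwise. The $X_v\in[0,1]$ are independent, with total mean $\nu\le1$. Hence
$$\mathbb E\min\Big\{1,\sum_vX_v\Big\}\ge1-\prod_v(1-\mathbb EX_v)\ge1-e^{-\nu}\ge(1-1/e)\nu.$$
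Integrating over $t$ shows that the served requests have expected value at least $(1-1/e)\mathrm{OPT}$. The slopes of each $\tilde R_u$ decrease, so $\Phi$ of the resulting flow is at least the value of the served requests. Q.E.D.

### C.3. Proof of Theorem 4, Part (iii)

Set $\tau=10^{-4}$, $\kappa=1/40$, and $\varepsilon=10^{-13}$. The algorithm returns the best of three solutions: that of part (i), the plan of Step 1, and the plan of Step 4. We show that one has expected value at least $\frac12(1+\tau^3)\mathrm{OPT}$, which is at least $(1/2+10^{-13})V_{opt}$.

Normalize $\Lambda=1$. Part (i) earns at least $1/2$, so we may assume
$$1-\tau^3<\mathrm{OPT}\le1.\tag{10}$$

Let $\theta_v$ be optimal dual variables for the quantity constraints in (9). Write $s_\alpha=P_\alpha-\theta_v$ for $\alpha\in O_v$, with $s_\alpha=0$ for null options. Put $\pi_v=\max_{\alpha\in O_v}f_\alpha s_\alpha\ge0$ and $d_{uv}=c_{uv}-\theta_u-\theta_v$. By duality, $d\ge0$ and $\sum_v\pi_v=1$. An optimal solution of (9) uses only edges with $d_e=0$ and *tight* options, meaning those with $f_\alpha s_\alpha=\pi_v$. The value of any plan is
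$$\sum_{uv}x_{uv}\big(s_{\alpha(u)}+s_{\alpha(v)}-d_{uv}\big).\tag{11}$$
We write $s=s^+-s^-$ for positive and negative parts.

**Step 1: A base plan.** The *base option* of $v$ is its smallest option with $f_\alpha s_\alpha\ge(1-\tau^2)\pi_v$. Denote its size by $a_v$ and its value of $s$ by $t_v\ge0$. Let $\hat\pi_v=a_vt_v$, and write $\hat\pi(\cdot)$ for sums over sets. The total of $\hat\pi$ is at least $1-\tau^2$.

In an optimal flow of (9), $q_v$ lies between $a_v$ and the size of the largest tight option. Reduce each edge in turn as far as the constraints $q_v\ge a_v$ allow, obtaining $x^0$. Let $W=\{v:q_v(x^0)=a_v\}$, and let $U$ be the set of remaining types. Every edge used by $x^0$ has an endpoint in $W$. For $v\in U$, define
$$r_v=a_v/q_v(x^0)<1,\qquad\omega_v=\sum_wx^0_{vw}t_w.$$
Let $\omega_0$ be the sum of $x^0_{uw}(t_u+t_w)$ over edges inside $W$. Then $\omega_0+\sum_{v\in U}\omega_v=\hat\pi(W)$.

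Give the types in $W$ their base options. Each $v\in U$ either keeps its flows and takes its largest tight option, or scales its flows by $r_v$ and takes its base option. By (11), the better choices give a plan of value at least
$$A=\omega_0+\sum_{v\in U}\max\{\omega_v,\ \hat\pi_v+r_v\omega_v\}.$$
We are done if $A\ge1/2+\tau^2$, so assume otherwise. Since $A\ge\hat\pi(W)$ and $A\ge\hat\pi(U)$, both $\hat\pi(U)$ and $\hat\pi(W)$ are at least $1/2-2\tau^2$.

Weighting the two arguments of the maximum by $\frac{1-r_v}{2-r_v}$ and $\frac1{2-r_v}$ bounds it below by
$$\frac{\hat\pi_v+\omega_v}{2-r_v}\ge\frac{\hat\pi_v+\omega_v}2+\frac{r_v\hat\pi_v}4.$$
Thus $A\ge\frac12(1-\tau^2)+\frac14\sum_{v\in U}r_v\hat\pi_v$, which gives $\sum_{v\in U}r_v\hat\pi_v\le6\tau^2$. For $U_0=\{v\in U:r_v\le\tau\}$, we obtain
$$\hat\pi(U_0)\ge1/2-8\tau.\tag{12}$$
The *base flows* of $v\in U_0$ are $r_vx^0_{vw}$. They sum to $a_v$, and all base flows together use at most $\tau a_w$ at each $w\in W$.

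**Step 2: Structure of an optimal plan.** Choose an optimal plan whose flow $x^*$ is supported on a forest. This is possible because, for fixed options, the flow solves a transportation problem. Give each type the smallest option that accommodates its quantity $q^*_v$, which cannot lower the value. Let $s^*_v$ be that option's value of $s$. By (10) and (11),
$$\sum_v(\pi_v-q^*_vs^*_v)+\sum_ed_ex^*_e<\tau^3,\tag{13}$$
and all terms are nonnegative.

Call $v$ *good* if $q^*_vs^*_v\ge(1-\tau^2)\pi_v$. By (13), the other types have total $\pi$ at most $\tau$. Call an option of $v$ *eligible* if it is non-null and has size at least $a_v$. For each active type, let $\beta_v$ be its option if that is eligible, and its base option otherwise. Then $\beta_v$ is eligible and accommodates $q_v^*$. Good types keep their options, by the definition of $a_v$. Summing over active types, we claim that
$$\sum_vq^*_vs^+_{\beta_v}\ge1-2\tau,\qquad\sum_{w\in W}t_w\min\{a_w,q^*_w\}\ge\frac12-2\tau,\tag{14}$$
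$$\sum_vq^*_vs^-_{\beta_v}+\sum_ed_ex^*_e\le\tau^3,\qquad a_vs^-_{\beta_v}\le q^*_vs^-_{\beta_v}.\tag{15}$$

The first inequality in (14) follows by summing over good types. For the second, a good $w$ either uses its base option or has $q^*_w>a_w$, by minimality of its option. In both cases it contributes at least $(1-\tau^2)\pi_w$. The good types in $W$ have total $\pi$ at least $1/2-2\tau^2-\tau$.

The first inequality in (15) follows from (13). For the second, $s_{\beta_v}<0$ implies that $v$ kept an option larger than its base option, so $q^*_v>a_v$.

**Step 3: A linear program over stars.** A *seed* $\xi$ specifies:

- a center $v$ and an eligible option $\alpha\in O_v$;
- a set $X$ of neighbors of $v$, which either contains all neighbors or has at most one element;
- at most $\tau^{-3}$ eligible options, called *large*, of distinct neighbors of $v$ outside $X$.

There are polynomially many seeds. The *candidates* of $\xi$ are $\alpha$ and all eligible options of neighbors of $v$ outside $X$. We use the following nonnegative variables:

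- weights $y_\xi$, and $y_{\xi\beta}$ for each candidate $\beta$;
- a *star flow* $g_{\xi\beta}$ between the center and each candidate $\beta\ne\alpha$;
- a *side flow* $h_{\xi\beta w}$ from each candidate $\beta$ to each adjacent $w\in W$, where we require $w\in X$ if $\beta=\alpha$, and $w\ne v$ otherwise.

We impose $y_{\xi\beta}=y_\xi$ if $\beta$ is large or equals $\alpha$, and $g_{\xi\beta}\le\tau^3f_\alpha y_{\xi\beta}$ for all other candidates. For all relevant indices, we also impose
$$\sum_{\beta\in O_u}y_{\xi\beta}\le y_\xi,\qquad\sum_\xi\sum_{\beta\in O_u}y_{\xi\beta}\le1,\tag{16}$$
$$g_{\xi\beta}+\sum_wh_{\xi\beta w}\le f_\beta y_{\xi\beta}\quad(\beta\ne\alpha),\qquad\sum_\beta g_{\xi\beta}+\sum_wh_{\xi\alpha w}\le f_\alpha y_\xi,\tag{17}$$
$$h_{\xi\beta w}\le a_wy_{\xi\beta},\qquad\sum_\beta h_{\xi\beta w}\le a_wy_\xi,\qquad\sum_{\xi,\beta}h_{\xi\beta w}\le a_w.\tag{18}$$
The program maximizes $G+\frac25H-C$, where
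$$G=\sum g_{\xi\beta}(s_\alpha^++s_\beta^+),\qquad H=\sum h_{\xi\beta w}t_w,$$
$$C=\sum g_{\xi\beta}(d_e+s_\alpha^-+s_\beta^-)+\sum h_{\xi\beta w}(d_e+s_\beta^-)+\sum y_{\xi\beta}\,a_{u(\beta)}s_\beta^-.$$
Here $e$ is the edge carrying the flow and $u(\beta)$ is the type of $\beta$. By (16) and (17), every feasible solution has $G\le\sum y_{\xi\beta}f_\beta s_\beta^+\le1$.

We claim that the optimum is at least $3/5-2\tau$. Root each tree of $x^*$ and fix a parity. Each active type whose depth has that parity forms a star with its children, with $X$ consisting of its parent, if any. For odd parity, each root also forms a star by itself, with $X$ containing all its neighbors. These stars partition the active types.

Give each star weight one and the options $\beta_u$. Declare a child large if its flow to the center exceeds $\tau^3f_\alpha$; there are at most $\tau^{-3}$ such children. Use $x^*$ as the star flow. For each forest edge $uw$ outside the stars and each of its endpoints $w\in W$, send side flow $x^*_{uw}\min\{1,a_w/q^*_w\}$ from $\beta_u$ to $w$. The choice of $X$ permits these flows. Each option carries at most $q^*_u$ and each $w$ receives at most $a_w$, so all constraints hold.

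Every forest edge lies in a star for exactly one parity. By (14) and (15), the average of the two solutions has $G\ge1/2-\tau$, $H\ge1/4-\tau$, and $C\le2\tau^3$. This proves the claim.

**Step 4: Rounding.** Take an optimal solution and select each seed independently with probability $\kappa y_\xi$. Within a selected seed, each type independently draws at most one of its candidates, choosing $\beta$ with probability $y_{\xi\beta}/y_\xi$.

A drawn candidate *claims* its type and proposes the flows $g_{\xi\beta}/y_{\xi\beta}$ and $h_{\xi\beta w}/y_{\xi\beta}$. A seed *overflows* if the star flows it proposes, together with the side flows from its center, exceed $(1+\tau)f_\alpha$.

A type claimed exactly once takes the option that claimed it. All other types take their base options. With $\varphi=(1-\tau)/(1+\tau)$, route the following flows.

1. Each unclaimed $v\in U_0$ receives its base flows.
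2. A proposed star flow is routed, scaled by $\varphi$, if its seed does not overflow and both endpoints are claimed exactly once.
3. A proposed positive side flow from $\beta$ to $w$ is routed, scaled by $\varphi/(1+L)$, if its seed does not overflow, $u(\beta)$ is claimed exactly once, and $w$ is unclaimed. Here $a_wL$ is the total of all other side flows proposed to $w$.

We check that this is a plan. Star and side flows use at most $\varphi(1+\tau)=1-\tau$ of a claimed type's option. At an unclaimed $w\in W$, write the proposed side flows as $a_wZ_k$, where $Z_k\le1$ by (18). Then $1+\sum_{l\ne k}Z_l\ge\sum_lZ_l$, so the routed total is at most $\varphi a_w$. Base flows add at most $\tau a_w$ at any $w\in W$, whose option has size at least $a_w$. A claimed type in $U$ has no base flows, and an unclaimed one has no other flows.

**Step 5: Expected value.** By (16), each type is claimed with probability at most $\kappa$. Condition on the event that $\xi$ is selected and draws $\beta$, which has probability $\kappa y_{\xi\beta}$. A given type is still claimed by another seed with probability at most $\kappa$.

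The load that $\xi$ proposes at its center is a sum of independent terms, and the nonconstant ones lie in $[0,\tau^3f_\alpha]$. By (17), its conditional mean is at most $(1+\tau^3)f_\alpha$ and its variance is at most $\tau^3f_\alpha^2$. Chebyshev's inequality bounds the probability of overflow by $\tau^3/(\tau-\tau^3)^2\le2\tau$. The expected fraction of a proposed star flow that is routed is therefore at least
$$\varphi(1-2\kappa-2\tau)\ge1-2\kappa-4\tau.$$

Now consider a side flow from $\beta$ to $w$. The seed $\xi$ cannot claim $w$, because either $w\in X$ or $w$ is a type other than the center on the center's side. By (18), the conditional mean of $L$ is at most $1+\kappa$. Jensen's inequality and a union bound show that the expected fraction routed is at least
$$\varphi\Big(\frac1{2+\kappa}-2\kappa-2\tau\Big)\ge\frac25.$$

Finally, the negative terms in (11) have expected total at most $\kappa C$. The first two sums in $C$ cover star and side flows. The third covers base flows, which use edges with $d_e=0$ and amount to at most $a_w$ at a claimed $w\in W$.

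Combining these bounds with (12), Step 3, and $G\le1$, the plan has expected value at least
$$\begin{aligned}
(1-\kappa)\hat\pi(U_0)+\kappa\Big[(1-2\kappa-4\tau)G+\tfrac25H-C\Big]
&\ge(1-\kappa)\big(\tfrac12-8\tau\big)+\kappa\big(\tfrac35-2\kappa-6\tau\big)\\
&\ge\tfrac12+\tfrac1{800}-8\tau.
\end{aligned}$$
This exceeds $\frac12(1+\tau^3)$. Since $\mathrm{OPT}\le1$, the proof is complete. Q.E.D.
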